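# A short convergence proof for a filter-trust-region method for unconstrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short, self-contained proof is given of the global convergence theorem for the filter-trust-region algorithm of Gould, Sainvitu and Toint. For a twice continuously differentiable objective, bounded iterates and bounded model Hessians, it produces a subsequence whose limit is first-order critical. This limit is also second-order critical if the model Hessians are asymptotically exact along the subsequence. Both original convergence results follow at once. With exact Hessians, a second-order critical limit point is obtained without assuming that the iterates converge.

## 1 Introduction

Filters were proposed by Fletcher and Leyffer [4] as a substitute for penalty functions in constrained optimization. Gould, Leyffer and Toint [6] gave a multidimensional version for nonlinear equations, and Gould, Sainvitu and Toint [7] applied it to the gradient in a trust-region method for unconstrained minimization. Under standard smoothness and boundedness assumptions, they showed that this method has a first-order critical limit point. They also showed that the limit is second-order critical if the whole sequence converges and the model Hessians are asymptotically exact. Fatemi and Mahdavi-Amiri [2] later obtained conclusions about all limit points, but for a modified method with a different filter criterion.

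The analysis in [7], the only one we know for the unmodified algorithm, consists of four lemmas and five theorems and draws on three results of Conn, Gould and Toint [1]. It treats first-order convergence in three cases, and then starts afresh for second-order convergence. Our purpose is to reach the same conclusions, under the same assumptions, from two short independent lemmas that each handle both orders together. No result of trust-region or filter theory is assumed.

The proof asks only whether the trust-region radii have infimum zero. If they do, one Taylor expansion gives the result and the filter plays no part. If they do not, the acceptance rules give the result and no Taylor expansion is needed. This dichotomy is the one used by Fletcher [3, Theorem 5.1.1] for the monotone trust-region method with exact Hessians. The counting arguments in the second case are adapted from [7], and the use of compactness against the filter margin goes back to [5, 6]. Merging the gradient norm and the negative curvature into one measure is also standard (see [8] for a recent instance). What we add is the observation that, combined in this way, these ideas make both the explicit radius bounds and the separate second-order analysis unnecessary.

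Section 2 recalls the algorithm, Section 3 contains the proof, and Section 4 compares it with the original. Numbered results of [7] are those of its 2004 report version.

## 2 The problem and the algorithm

The problem is to minimize a smooth function $f$ over $\mathbb{R}^n$. We write $g(x)=\nabla_x f(x)$ and $g_k=g(x_k)$, denote the $j$-th component of a vector $v$ by $[v]_j$, and use the Euclidean norm. A point $x$ is *first-order critical* if $g(x)=0$, and *second-order critical* if, in addition, $\nabla_{xx}f(x)$ is positive semidefinite.

### 2.1 The trial point

At iteration $k$, the method has an iterate $x_k$, a radius $\Delta_k>0$ and a quadratic model

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12 s^TH_ks,$$

with $H_k$ symmetric. Put $\beta_k=1+\|H_k\|$ and $\tau_k=\min[0,\lambda_{\min}[H_k]]$, so that the model is convex exactly when $\tau_k=0$. The trial point $x_k^+=x_k+s_k$ is required to satisfy

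$$p_k\stackrel{\rm def}{=}m_k(x_k)-m_k(x_k^+)\ \ge\ \kappa_{\rm mdc}\max\left[\|g_k\|\min\left[\frac{\|g_k\|}{\beta_k},\Delta_k\right],\ |\tau_k|\min[\tau_k^2,\Delta_k^2]\right] \tag{2.1}$$

for a fixed $\kappa_{\rm mdc}\in(0,1)$. Let $\rho_k=[f(x_k)-f(x_k^+)]/p_k$. We say that iteration $k$ passes the *descent test* if

$$\rho_k\ge\eta_1\quad\text{and}\quad\|s_k\|\le\Delta_k, \tag{2.2}$$

where $\eta_1\in(0,1)$ is fixed. (If $p_k=0$, then $g_k=0$ and $\tau_k=0$, and one would normally stop. If the iteration is continued, $\rho_k$ may be given any value.)

### 2.2 The multidimensional filter

The filter $\mathcal F$ is a finite list of gradients at earlier iterates. Given a margin $\gamma_g>0$, the trial point is *acceptable* if

$$\text{for every } v\in\mathcal F \text{ there is a } j \text{ such that}\quad |[g(x_k^+)]_j|\le|[v]_j|-\gamma_g\|v\|. \tag{2.3}$$

A vector $u$ *dominates* $v$ if $|[u]_j|\le|[v]_j|$ for all $j$. This relation is reflexive and transitive. When a vector is added to $\mathcal F$, any of the older entries that it dominates may be discarded. This covers the removal rule of [7].

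**Algorithm 2.1** *(Gould, Sainvitu and Toint [7])*

**Step 0: Initialization.** Choose $x_0$, $\Delta_0>0$, $f_{\sup}\ge f(x_0)$ and constants $\gamma_g\in(0,1/\sqrt n)$, $0<\eta_1\le\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Start with $\mathcal F=\emptyset$ and $k=0$.

**Step 1: Trial step.** Find $s_k$ satisfying (2.1). If $\tau_k<0$, or if the previous iteration was unsuccessful, also require $\|s_k\|\le\Delta_k$.

**Step 2: Acceptance.** The iteration is *successful*, and $x_{k+1}=x_k^+$, if $f(x_k^+)\le f_{\sup}$ and one of the following holds.

- **(a)** The descent test is passed. If in addition $\tau_k<0$, perform a *reset*: put $\mathcal F=\emptyset$ and $f_{\sup}=f(x_{k+1})$.
- **(b)** The descent test fails, but $\tau_k=0$ and $x_k^+$ is acceptable. In this case add $g_{k+1}$ to $\mathcal F$.

Otherwise the iteration is *unsuccessful* and $x_{k+1}=x_k$.

**Step 3: Radius.** If $\|s_k\|>\Delta_k$, keep $\Delta_{k+1}=\Delta_k$. If not, take

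$$\Delta_{k+1}\in\begin{cases}[\gamma_1\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k<\eta_1,\\ [\gamma_2\Delta_k,\Delta_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\ [\Delta_k,\gamma_3\Delta_k]&\text{if }\rho_k\ge\eta_2.\end{cases}$$

Return to Step 1 with $k+1$ in place of $k$.

This is the algorithm of [7] written without its two flags: `RESTRICT` is set exactly after an unsuccessful iteration, and `NONCONVEX` exactly when $\tau_k<0$. In [7] the filter is consulted before the descent test. The order is immaterial, because a trial point with $f(x_k^+)\le f_{\sup}$ that passes the descent test is accepted there, and is not stored, whether or not it satisfies (2.3).

## 3 Global convergence

We work under the assumptions of [7], and keep their labels.

**A1** $f\in C^2(\mathbb{R}^n)$.

**A2** The sequence $\{x_k\}$ is bounded.

**A3** The sequence $\{H_k\}$ is bounded.

Assumption A4 of [7], that $m_k$ and $f$ have the same value and gradient at $x_k$, holds by the definition of $m_k$. The last assumption is needed for only one conclusion.

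**A5** If $\|g_k\|\to0$, then $\|\nabla_{xx}f(x_k)-H_k\|\to0$.

By A1 and A2, the sequences $\{f(x_k)\}$ and $\{g_k\}$ are bounded. Steps 0 and 2 also ensure that

$$f(x_k)\le f_{\sup}\quad\text{at the start of every iteration } k. \tag{3.1}$$

### 3.1 Convergence to critical points

We call an infinite set $\mathcal K$ of indices a *critical subsequence* if $x_k$ converges along $\mathcal K$ to a point $x_*$ with the following two properties. First, $g(x_*)=0$. Second, $\nabla_{xx}f(x_*)$ is positive semidefinite provided that

$$H_k\to\nabla_{xx}f(x_*)\quad\text{along }\mathcal K. \tag{3.2}$$

Our aim is to show that such a subsequence always exists. We begin with the case of arbitrarily small radii.

**Lemma 3.1** *Under A1–A3, if $\inf_k\Delta_k=0$, then there is a critical subsequence.*

**Proof.** Let $\mathcal K$ be the set of $k$ for which $\Delta_{k+1}<\min_{i\le k}\Delta_i$. The radii are positive with infimum zero, so $\mathcal K$ is infinite and $\Delta_k\le\Delta_{k+1}/\gamma_1\to0$ along $\mathcal K$. By A2, we may thin $\mathcal K$ so that $x_k$ converges along it to some $x_*$. All limits below are taken along $\mathcal K$.

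For $k\in\mathcal K$ the radius decreases, so $\|s_k\|\le\Delta_k$ and $\rho_k<\eta_2$ by Step 3. If $p_k>0$, Taylor's theorem gives a point $\xi_k$ on the segment $[x_k,x_k^+]$ such that

$$(1-\eta_2)p_k\le(1-\rho_k)p_k=f(x_k^+)-m_k(x_k^+)\le\tfrac12\|\nabla_{xx}f(\xi_k)-H_k\|\,\Delta_k^2 .$$

If $p_k=0$, the inequality between the outer terms holds trivially with $\xi_k=x_k$. Dividing by $\Delta_k^2$ and using (2.1), we find that

$$\max\left[\|g_k\|\min\left[\frac{\|g_k\|}{\beta_k\Delta_k^2},\frac1{\Delta_k}\right],\ |\tau_k|\min\left[\frac{\tau_k^2}{\Delta_k^2},1\right]\right]\le\frac{\|\nabla_{xx}f(\xi_k)-H_k\|}{2\kappa_{\rm mdc}(1-\eta_2)}. \tag{3.3}$$

Since $\xi_k\to x_*$, the right-hand side is bounded, by A1 and A3. If $g(x_*)$ were nonzero, the first term of the maximum would tend to infinity. Hence $g(x_*)=0$.

If (3.2) holds, the right-hand side tends to zero and $\tau_k\to\tau_*=\min[0,\lambda_{\min}[\nabla_{xx}f(x_*)]]$. If $\tau_*$ were nonzero, the second term of the maximum would tend to $|\tau_*|>0$. Hence $\tau_*=0$. $\square$

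The filter enters only in the remaining case.

**Lemma 3.2** *Under A1–A3, if $\inf_k\Delta_k>0$, then there is a critical subsequence.*

**Proof.** It suffices to show that $\max[\|g_k\|,|\tau_k|]\to0$ along some subsequence. Indeed, A2 lets us assume that $x_k\to x_*$ along it. Then $g(x_*)=0$, and any limit of $H_k$ along it is positive semidefinite.

Suppose instead that $\max[\|g_k\|,|\tau_k|]\ge\varepsilon>0$ for all $k\ge k_0$. As $\beta_k$ is bounded and $\inf_k\Delta_k>0$, (2.1) provides a $\delta>0$ such that $\eta_1p_k\ge\delta$ for $k\ge k_0$. By (3.1), every iteration $k\ge k_0$ that passes the descent test therefore satisfies

$$f(x_k^+)\le f(x_k)-\delta\le f_{\sup}-\delta, \tag{3.4}$$

and in particular is successful.

There are infinitely many successful iterations. Otherwise, for all large $k$, Step 1 would impose $\|s_k\|\le\Delta_k$ while the descent test failed. This would give $\rho_k<\eta_1$ and $\Delta_{k+1}\le\gamma_2\Delta_k$, so that $\Delta_k\to0$. Since $\{f(x_k)\}$ is bounded below, (3.4) then shows that infinitely many successful iterations are of type (b).

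By (3.4) again, each reset from iteration $k_0$ onwards lowers $f_{\sup}$ by at least $\delta$. Nothing else changes $f_{\sup}$, and it is bounded below by (3.1). We may thus increase $k_0$ so that no reset occurs for $k\ge k_0$. Every successful iteration $k\ge k_0$ then has $\tau_k=0$, and hence $\|g_k\|\ge\varepsilon$. Because an iterate remains unchanged until the next successful iteration, it follows that

$$\|g_k\|\ge\varepsilon\quad\text{for all }k\ge k_0. \tag{3.5}$$

The gradients are bounded, so there are two iterations $\ell>k\ge k_0$ of type (b) such that

$$\|g_{\ell+1}-g_{k+1}\|<\gamma_g\varepsilon. \tag{3.6}$$

The vector $g_{k+1}$ enters the filter at iteration $k$. In the absence of resets, an entry leaves only when a newer one dominates it. At the start of iteration $\ell$, the filter therefore contains some $g_i$, with $i>k$, that dominates $g_{k+1}$. Since $x_\ell^+$ is acceptable, (2.3) and (3.5) give an index $j$ such that

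$$|[g_{\ell+1}]_j|\le|[g_i]_j|-\gamma_g\|g_i\|\le|[g_{k+1}]_j|-\gamma_g\varepsilon .$$

This contradicts (3.6). $\square$

The convergence theorem can now be read off.

**Theorem 3.3** *Let $\{x_k\}$ be generated by Algorithm 2.1, and let A1–A3 hold.*

1. *Some limit point of $\{x_k\}$ is first-order critical, so that $\liminf_{k\to\infty}\|g_k\|=0$. In particular, if only finitely many iterations are successful, then $x_k$ equals a fixed first-order critical point for all large $k$.*
2. *If A5 holds and $\{x_k\}$ converges, then its limit is second-order critical.*
3. *Suppose that $\|\nabla_{xx}f(x_k)-H_k\|\to0$ along every subsequence on which $\|g_k\|\to0$, as is the case for exact Hessians. Then some limit point is second-order critical, whether or not $\{x_k\}$ converges.*

**Proof.** Lemmas 3.1 and 3.2 provide a critical subsequence $\mathcal K$, with limit $x_*$. As $g(x_*)=0$, part 1 follows. In part 2, the whole sequence tends to $x_*$, so $g_k\to0$ and A5 gives (3.2). In part 3, $g_k\to0$ along $\mathcal K$, so the hypothesis again gives (3.2). $\square$

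## 4 Conclusion

Part 1 of Theorem 3.3 contains Theorems 3.6–3.8 of [7], and part 2 is its Theorem 3.9. Part 3 removes the assumption of a unique limit point when A5 is required along subsequences. No claim is made about the other limit points, which need not be critical [7, Example 3.1].

Several components of the original analysis are no longer needed. The single inequality (3.3) replaces the three results taken from [1] and the two explicit lower bounds on the radius. The acceptance rules are examined once, in Lemma 3.2, instead of in five theorems. That one argument also accounts for entries discarded from the filter, a point left implicit in [7].

Finally, following $f_{\sup}$ avoids the cumulative decrease inequality of [7, Lemma 3.1]. That inequality implies $f(x_1)\le f(x_0)$, which can fail when $f_{\sup}>f(x_0)$ initially. For instance, with $f(x)=\frac12x^2$, $x_0=1$, $H_0=\frac14$ and $f_{\sup}=5$, the empty filter accepts the model minimizer $x_1=-3$. Theorem 3.3 shows that the convergence results of [7] are unaffected.

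## References

[1] A. R. Conn, N. I. M. Gould, and Ph. L. Toint. *Trust-Region Methods*. SIAM, Philadelphia, 2000.

[2] M. Fatemi and N. Mahdavi-Amiri. A filter trust-region algorithm for unconstrained optimization with strong global convergence properties. *Computational Optimization and Applications*, 52, 2012. doi:10.1007/s10589-011-9411-5.

[3] R. Fletcher. *Practical Methods of Optimization*. Wiley, Chichester, second edition, 1987.

[4] R. Fletcher and S. Leyffer. Nonlinear programming without a penalty function. *Mathematical Programming*, 91(2):239–269, 2002.

[5] R. Fletcher, S. Leyffer, and Ph. L. Toint. On the global convergence of a filter-SQP algorithm. *SIAM Journal on Optimization*, 13(1):44–59, 2002.

[6] N. I. M. Gould, S. Leyffer, and Ph. L. Toint. A multidimensional filter algorithm for nonlinear equations and nonlinear least-squares. *SIAM Journal on Optimization*, 15(1):17–38, 2004.

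[7] N. I. M. Gould, C. Sainvitu, and Ph. L. Toint. A filter-trust-region method for unconstrained optimization. Report 04/03, Department of Mathematics, University of Namur, 2004. Journal version: *SIAM Journal on Optimization*, 16(2):341–357, 2005.

[8] J. Rieussec and F. Bastin. Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour. arXiv:2610.26137, 2026.
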